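# A Short Hardness Proof for Inverse $p$-Median Problems with Variable Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** The inverse $p$-median problem asks for a cheapest change of the edge lengths, within given bounds, that makes $p$ prescribed vertices a $p$-median. Baroughi Bonab, Burkard and Gassner proved that, for every fixed $p$, it is strongly $\mathcal{NP}$-hard on general graphs and weakly $\mathcal{NP}$-hard on series-parallel graphs. We derive both statements from one lemma, which turns the $p$-median condition into a single inequality. Our instances have positive weights, positive lengths and unit costs, and on general graphs all initial lengths are 1. We also give a short proof that the problem is polynomially solvable on trees for fixed $p$. For $p=2$ on stars, we recover the linear time bound by a direct reduction to an algorithm of Zemel.

**Keywords** Location problem · inverse optimization · $p$-median · computational complexity

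## 1 Introduction

Inverse optimization starts from a solution and looks for the cheapest change of the data under which that solution is optimal. An early example is the work of Burton and Toint [5] on shortest paths; Heuberger [11] surveys the field. In network location one may change either the weights of the clients or the lengths of the edges.

For variable weights, Burkard, Pleschiutschnig and Zhang [4] solved the discrete inverse $p$-median problem in polynomial time for fixed $p$. Variable lengths often lead to hard problems. This was shown for the inverse center problem by Cai, Yang and Zhang [6], for the inverse 1-maxian problem by Gassner [8], and for the inverse eccentric vertex problem on cacti by Nguyen and Chassein [14]. In the related *reverse* 1-median problem, a budget is spent on bringing the clients closer to a given facility [2]. Burkard, Gassner and Hatzl [3] proved that problem strongly $\mathcal{NP}$-hard.

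Our subject is the hardness theorem of Baroughi Bonab, Burkard and Gassner [1]. It says that the inverse $p$-median problem with variable edge lengths is strongly $\mathcal{NP}$-hard for every $p$, even with unit costs and, if $p=1$, unit lengths. It also says that the problem is weakly $\mathcal{NP}$-hard on series-parallel graphs. The proof in [1], the only one known to us, has three constructions: a reduction from Set Cover, a passage from one facility to $p$ facilities, and a reduction from the continuous multiple choice knapsack problem. Each needs its own comparison of the possible facility locations, and the two equivalence lemmas are referred to analogous proofs in [8].

We compare the facility locations only once, for an arbitrary graph, arbitrary lengths and all $p$ together. The device is a rival facility adjacent to every vertex of the given graph, with weights that let us prescribe the value to be beaten. What remains is a question of reverse type: can the budget push one sum of distances down to a given threshold? Vertex Cover and Partition each reduce to this question by one inequality and its equality case. The series-parallel gadget becomes a set of triangles with a common edge.

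Several ingredients are borrowed. A rival with constant objective value, the incidence graph of a covering problem, and a path of heavy vertices for the extra facilities all occur in [1], whose reductions follow [8]. Moving a facility to a heavy vertex is the classical majority argument for medians (cf. Goldman [9]). Our contribution is to combine these in the threshold criterion of Lemma 1, and to give the reduction from Partition. The argument also yields a little more than [1]: unit lengths on general graphs for every $p$, unit costs on series-parallel graphs, and no vertices of weight zero.

Section 2 fixes the notation. Section 3 contains the whole hardness proof, which uses only the $\mathcal{NP}$-completeness of Vertex Cover and Partition [7]. Sections 4 and 5 are independent of it and revisit the algorithmic results of [1] for trees and stars.

## 2 The $p$-median problem and its inverse

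Let $G=(V,E)$ be a connected graph with vertex weights $w(v)>0$. For edge lengths $x\ge 0$, let $d_x$ be the shortest path distance, and put
$$f_x(S)=\sum_{v\in V}w(v)\min_{m\in S}d_x(v,m)\qquad (S\subseteq V,\ |S|=p).$$
A minimizer of $f_x$ is a *$p$-median*. Allowing facilities inside edges does not lower the minimum (Hakimi [10]).

An instance of the *inverse $p$-median problem* also specifies a set $M$ of $p$ vertices. For each edge it gives a length $\ell_e>0$, bounds $u_e^+\ge0$ and $0\le u_e^-\le\ell_e$, and cost coefficients $c_e^+,c_e^-\ge0$. A length vector $x$ is *admissible* if $\ell_e-u_e^-\le x_e\le \ell_e+u_e^+$ for all $e$. It is *feasible* if, in addition, $M$ is a $p$-median for $x$. We seek a feasible $x$ of minimum cost
$$\sum_{e\in E}\max\{c_e^+(x_e-\ell_e),\ c_e^-(\ell_e-x_e)\}.$$
The decision version asks for a feasible $x$ of cost at most a budget $C$. An edge is *rigid* if $u_e^+=u_e^-=0$.

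## 3 Computational complexity

Fix $p\ge1$. In this section all cost coefficients are 1 and no edge may be lengthened. The cost is therefore the total amount of shortening.

### 3.1 A threshold criterion for the $p$-median

Let $H$ be a graph with vertex set $X\cup\{t\}$, where $t\notin X$ and $N=|X|\ge1$. Let $T\ge0$ be rational. Construct $G$ from $H$ by adding

- a vertex $s$ adjacent to all vertices of $H$, and
- a path $s,z_1,\dots,z_{p-1}$, whose new vertices form the set $Z$ (empty if $p=1$).

All added edges are rigid and have length 1. The weights are
$$w(u)=1\ \ (u\in X),\qquad w(s)=2N,\qquad w(t)=N+T,\qquad w(z)=2N+T\ \ (z\in Z).$$
The prescribed set is $M=Z\cup\{t\}$. With distances measured in $G$, define
$$D(x)=\sum_{u\in X}d_x(t,u).$$

**Lemma 1** *For any nonnegative lengths on the edges of $H$, the set $M$ is a $p$-median of $G$ if and only if $D(x)\le T$.*

*Proof* Every vertex of $H$ has distance exactly 1 from $s$, at most 2 from the other vertices of $H$, and at least 2 from $Z$. Also, $s$ has distance at least 1 from $Z$. Hence, for a facility set $Z\cup\{v\}$ with $v\notin Z$, we may serve all vertices outside $Z$ from $v$. This gives
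$$f_x(M)=2N+D(x),\qquad f_x(Z\cup\{s\})=w(t)+N=2N+T.$$
No other set is better than both of these. A set that misses some $z\in Z$ has value at least $w(z)=2N+T$. For $v\in X$, the bound $w(t)\ge N$ and the triangle inequality give
$$f_x(Z\cup\{v\})\ \ge\ 2N+\sum_{u\in X}\bigl(d_x(t,v)+d_x(v,u)\bigr)\ \ge\ f_x(M).\qquad\square$$

It remains to choose $H$, $T$ and the budget $C$.

### 3.2 Strong $\mathcal{NP}$-hardness on general graphs

An instance of Vertex Cover consists of a graph $(U,A)$, with $n$ vertices and $m$ edges, and a positive integer $K\le n$. It asks whether at most $K$ vertices can meet all edges.

Let $X=U\cup A$. In $H$, join $t$ to every $j\in U$, and join every $a\in A$ to its two ends. All lengths are 1. Fix a rational $\delta\in(0,1]$. The edge $tj$ may be shortened by $q_j\in[0,\delta]$, and all other edges are rigid. Put
$$C=\delta K,\qquad T=n+2m-\delta(K+m)\ge0.$$

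**Lemma 2** *This instance has a feasible solution of cost at most $C$ if and only if $(U,A)$ has a vertex cover of size at most $K$.*

*Proof* A path from $t$ with two or more edges contains a rigid edge, so $d_x(t,j)=1-q_j$ for $j\in U$. The neighbours of $a\in A$ are $s$ and the two ends of $a$, so $d_x(t,a)=2-\max_{j\in a}q_j$. Every admissible $x$ of cost at most $C$ therefore satisfies
$$D(x)=n+2m-\sum_{j\in U}q_j-\sum_{a\in A}\max_{j\in a}q_j\ \ge\ T.$$
By Lemma 1, such an $x$ is feasible exactly when equality holds. Equality means that $\sum_jq_j=\delta K$ and that every $a\in A$ has an end $j$ with $q_j=\delta$.

In that case $\{j:q_j=\delta\}$ is a cover of size at most $K$. Conversely, enlarge a given cover to exactly $K$ vertices, and set $q_j=\delta$ on it and $q_j=0$ elsewhere. $\square$

For $\delta=1$, all data are integers of magnitude $O(n+m)$. For $\delta=\frac12$, they are half-integers of the same magnitude, and all admissible lengths are positive. Either choice proves the following theorem.

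**Theorem 1** *For every fixed $p\ge1$, the inverse $p$-median problem with variable edge lengths is strongly $\mathcal{NP}$-hard, even if all initial lengths and all cost coefficients equal 1.*

### 3.3 Weak $\mathcal{NP}$-hardness on series-parallel graphs

An instance of Partition consists of positive integers $b_1,\dots,b_n$. With $\beta_i=b_i/(b_1+\dots+b_n)$, it asks whether some of the $\beta_i$ sum to $\frac12$.

Let $H$ be the star with center $t$ and leaves $v_1,\dots,v_n$. The edge $tv_i$ has length $2+\beta_i$ and may be shortened by $q_i\in[0,2\beta_i]$, so its length stays at least 1. Put
$$C=1,\qquad T=2n-\tfrac12.$$
The graph $G$ is series-parallel: compose the edge $ts$ and the paths $t,v_i,s$ in parallel, and then append the path $s,z_1,\dots,z_{p-1}$ in series.

**Lemma 3** *This instance has a feasible solution of cost at most $C$ if and only if some of the $\beta_i$ sum to $\frac12$.*

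*Proof* A shortest path from $t$ to $v_i$ is either the direct edge or the path through $s$. Hence
$$d_x(t,v_i)=\min\{2+\beta_i-q_i,\ 2\}\ \ge\ 2-\frac{q_i}{2},$$
with equality exactly when $q_i\in\{0,2\beta_i\}$. Summing over $i$ shows that every admissible $x$ of cost at most 1 has $D(x)\ge T$. By Lemma 1, such an $x$ is feasible exactly when equality holds, that is, when $q_i\in\{0,2\beta_i\}$ for all $i$ and $\sum_iq_i=1$. Such $q_i$ exist if and only if some of the $\beta_i$ sum to $\frac12$. $\square$

All numbers in the construction have polynomial encoding length, and Partition is weakly $\mathcal{NP}$-hard. This gives the second hardness statement.

**Theorem 2** *For every fixed $p\ge1$, the inverse $p$-median problem with variable edge lengths is weakly $\mathcal{NP}$-hard on series-parallel graphs, even if all cost coefficients equal 1.*

Theorems 1 and 2 contain Theorems 1–4 of [1].

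## 4 The inverse $p$-median problem on trees

The tree algorithm of [1] is given for $p=2$, with a remark that it extends to larger $p$. It combines edge deletion [13] with Goldman's 1-median criterion, and it treats edges of length zero separately. We keep edge deletion but do not locate any 1-medians. The linear programs become larger, and the other two steps disappear.

Let $G$ be a tree with $n$ vertices. For a set $S$ of $p$ vertices, an *$S$-forest* is a spanning forest of $G$ with exactly one vertex of $S$ in each component. It arises by deleting $p-1$ edges. Let $L_{S,F}(x)$ be the weighted sum of the lengths of the paths in $F$ from the vertices to $S$. This is a linear function of $x$, and for $x\ge0$ we have
$$f_x(S)=\min_F L_{S,F}(x).$$
Indeed, each $F$ assigns every vertex to some facility, and a shortest path forest grown from $S$ assigns it to a nearest one.

Consequently, $M$ is a $p$-median if and only if some $M$-forest $F^*$ satisfies
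$$L_{M,F^*}(x)\le L_{S,F}(x)\qquad\text{for all $p$-sets $S$ and all $S$-forests $F$.}$$
For fixed $F^*$, minimizing the cost under these $O(n^{2p-1})$ inequalities and the bounds is a linear program, with one auxiliary variable for the cost of each edge. We solve it for each of the at most $n^{p-1}$ choices of $F^*$ and keep the cheapest solution. If all these programs are infeasible, so is the instance.

**Theorem 3** *For every fixed $p$, the inverse $p$-median problem with variable edge lengths can be solved in polynomial time on trees.*

## 5 The inverse 2-median problem on stars

As in [1], we eliminate all but a bounded number of variables. Keeping up to four of them, instead of two, avoids the case distinctions made there. The remaining step is Megiddo's multidimensional search [12], which [1] also uses and which we do not simplify. We quote it in the following form, the dual of the $d$-dimensional linear multiple choice knapsack problem.

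**Proposition 1** (Zemel [15]) *For fixed $d$, consider the problem of minimizing a sum of maxima of affine functions on $\mathbb R^d$ subject to linear inequalities. It can be solved with a number of arithmetic operations linear in the total number of affine functions and inequalities.*

Let the star have center $0$ and leaves $1,\dots,n$, where $n\ge2$. Write $w_i$ for the weights and $W$ for their sum. Index the edges by their leaves and put $x_0=0$. A vertex $k\notin\{i,j\}$ has distance $x_k+\min\{x_i,x_j\}$ from $\{i,j\}$. Therefore
$$f_x(\{i,j\})=\sum_kw_kx_k-\max\{g_{ij},g_{ji}\},\qquad g_{ij}=w_ix_i+(2w_j+w_i-W)x_j.$$
Thus $M$ is a 2-median if and only if, for one of its two orderings $(a,b)$, we have $g_{ab}\ge g_{ij}$ for all $i\ne j$. Since $g_{0j}\le w_jx_j=g_{j0}$, it suffices to let $i$ range over the leaves.

Fix two heaviest leaves. For each leaf $i$, choose from these two a heaviest leaf $h(i)$ other than $i$. The coefficient $2w_j+w_i-W$ is positive only if $j$ carries more than half of the weight outside $i$. For a leaf $j\neq i$, this forces $j=h(i)$. With $\alpha_i=\max\{0,\,2w_{h(i)}+w_i-W\}$, the conditions become
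$$w_ix_i+\alpha_ix_{h(i)}\le g_{ab}\qquad(i=1,\dots,n).$$

Let $J$ consist of the two fixed leaves and the leaves in $M$, and put $y=(x_j)_{j\in J}$. For $i\notin J$, the variable $x_i$ occurs only in the $i$-th condition. That condition reads $x_i\le A_i(y)$ with $A_i$ affine, and it can be met within the bounds if and only if $A_i(y)\ge\ell_i-u_i^-$. A cheapest choice is then $x_i=\min\{\ell_i,A_i(y)\}$, at cost $c_i^-\max\{0,\ell_i-A_i(y)\}$.

After this substitution, the problem has the form of Proposition 1, with $d=|J|\le4$ and size $O(n)$. We solve it for both orderings of $M$.

**Theorem 4** *On a star with $n$ leaves, the inverse 2-median problem with variable edge lengths can be solved with $O(n)$ arithmetic operations.*

## 6 Conclusions

Both hardness results come from the difficulty of making the single sum $D(x)$ small within a budget. Lemma 1 transfers this difficulty to the inverse $p$-median problem for all $p$ at once, and it applies to any graph $H$. The proof does not decide whether the problem is strongly $\mathcal{NP}$-hard on series-parallel graphs, nor does it address trees when $p$ is part of the input.
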